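# On regularity conditions for complementarity problems of obstacle type

Claude

*Autonomous unpublished manuscript*

**Abstract** For mixed complementarity problems in $\mathbb R^s$, Izmailov and Kurennoy identified strong regularity with nonsingularity of a natural family of matrices. We extend this theorem to problems with two obstacles in a regular Dirichlet space compactly embedded in $L^2$. The derivative of the operator is assumed to be a compact perturbation of a coercive operator with the Z-property. This covers all finite-dimensional problems and scalar second-order elliptic obstacle problems in bounded domains, without symmetry or monotonicity. The matrices are replaced by perturbations of the derivative by capacitary measures. We then show that it suffices to check nonsingularity of the principal restrictions of the derivative ($b$-regularity), together with a sign condition at biactive points of positive capacity. Hence for these elliptic problems in dimension at least two, $b$-regularity is equivalent to strong regularity, although in $\mathbb R^s$ it is strictly weaker.

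**Keywords** Mixed complementarity problem · Obstacle problem · Strong regularity · $b$-regularity · $BD$-regularity · Capacitary measure

## 1 Introduction

The subject of this paper is the variational inequality

$$z\in K,\qquad \langle\Phi(z),y-z\rangle\ge0\quad\forall y\in K, \tag{1.1}$$

over a box $K=\{z\in V\mid \ell\le z\le u\}$ in a function space $V$. The bounds may take infinite values, and $\Phi:V\to V^*$ is continuously differentiable near a solution $\bar z$. We put $\bar\lambda=\Phi(\bar z)$ and $A=\Phi'(\bar z)$. For $V=\mathbb R^s$, (1.1) is the mixed complementarity problem (MCP). For $V=H^1_0(\Omega)$, it is the obstacle problem.

To treat both cases at once, let $X$ be a locally compact separable metric space carrying a finite Borel measure $m$ of full support. The following assumptions are in force throughout.

**(H1)** $V$ is the domain of a regular symmetric Dirichlet form $\mathcal E$ on $L^2(m)$, with norm $\|v\|^2=\mathcal E(v,v)+\int v^2dm$, and the embedding $V\subset L^2(m)$ is compact.

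**(H2)** $A=L+C$, where $C:V\to V^*$ is compact and $L$ is bounded, coercive, and has the *Z-property*: $\langle La,b\rangle\le0$ whenever $a\wedge b=0$.

Every MCP satisfies these assumptions, with $X=\{1,\dots,s\}$, $\mathcal E=0$ and $L=I$. They also hold for $V=H_0^1(\Omega)$, with $\Omega\subset\mathbb R^n$ bounded and open, when

$$Av=-\operatorname{div}(a\nabla v)+b\cdot\nabla v+cv. \tag{1.2}$$

Here the coefficients are bounded and measurable, and $a$ is uniformly elliptic but not necessarily symmetric. Thin obstacles, fractional Laplacians and systems coupled through lower-order terms are covered as well. Box constraints in $L^2(\Omega)$ and general systems coupled in the principal part are not.

For the MCP, Izmailov and Kurennoy [11] proved that Robinson's strong regularity [18] is equivalent to nonsingularity of the standard outer estimates of Clarke's Jacobians of the natural and Fischer–Burmeister residuals. They also showed where the strictly weaker $b$-regularity of Pang and Gabriel [16] stands among the other conditions. Further characterizations of strong regularity, for polyhedral sets [6, 19] and recently for $C^2$-cone reducible sets [13], are finite-dimensional too.

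In Hilbert spaces, Mordukhovich and Nghia [15] characterized full stability over polyhedric sets, a stronger property that involves local strong monotonicity. The work closest to ours in its objects is that of Rauls and Wachsmuth [17]. They described generalized derivatives of the solution operator of the coercive obstacle problem by Dirichlet problems on subsets and by capacitary measures; see [3] for the use of these derivatives in Newton methods. We know of no earlier counterpart of the theorem of [11] for nonmonotone obstacle problems.

Under (H1) and (H2), Theorem 3.1 gives such a counterpart, and it contains the theorem of [11]. It also locates the gap between $b$-regularity and strong regularity: the gap is a sign condition at biactive points of positive capacity. When there are no such points, the two properties coincide (Theorem 4.1). Thus for (1.2) with $n\ge2$, a solution is strongly regular exactly when the homogeneous Dirichlet problem for $A$ has only the trivial solution on every set that contains the inactive set and avoids the strongly active set. No uniform bound on the inverses and no orientation condition has to be assumed.

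Section 2 defines the regularity conditions, and Sect. 3 proves the general equivalences. Section 4 treats problems whose biactive points have zero capacity and gives two examples that limit further extensions.

## 2 Regularity conditions for obstacle problems

Sets of zero capacity are called *polar*, and "q.e." means outside a polar set. We use the following standard facts [10, Sects. 1.4, 2.1, 2.2].

- For $\delta\ge0$, the map $v\mapsto(v-\delta)^+$ acts in $V$ and does not increase the norm. The space $V\cap C_c(X)$ is uniformly dense in $C_c(X)$.
- Each $v\in V$ has a quasi-continuous Borel representative, which we always use. A quasi-continuous function vanishing $m$-a.e. vanishes q.e. A convergent sequence in $V$ has a subsequence converging q.e. to its limit.
- Each nonnegative $\rho\in V^*$ is a Radon measure vanishing on polar sets, and $\langle\rho,v\rangle=\int v\,d\rho$. If the point $x$ is nonpolar, then $\delta_x\in V^*$.

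By (H1), the lattice operations are weakly sequentially continuous. Scaling $\Phi$, we assume that $(v,\varphi):=\langle Lv,\varphi\rangle$ satisfies $(v,v)\ge\|v\|^2$.

The inequalities defining $K$ are understood q.e. Let $\{y_j\}$ be dense in $K$. We take $\ell=\inf_jy_j$ and $u=\sup_jy_j$, which does not change $K$, and we assume, as is customary for the MCP, that $\ell<u$ q.e. Choose $c_j>0$ with $\sum c_j=1$ and $\sum c_j\|y_j\|<\infty$. Then $y^\circ=\sum c_jy_j$ satisfies $\ell<y^\circ<u$ q.e. For $z\in K$, the function

$$\zeta_z=\Big(\sum c_j(z-y_j)^+\Big)\wedge\Big(\sum c_j(y_j-z)^+\Big)$$

satisfies $z\pm\zeta_z\in K$ and $\{\zeta_z>0\}=\{\ell<z<u\}$ q.e. We write $\zeta=\zeta_{\bar z}$.

An *ideal* is a subspace of $V$ that contains, along with $v$, every $\varphi\in V$ with $|\varphi|\le|v|$. The closed ideals are exactly the spaces

$$V_\omega=\{v\in V\mid v=0\text{ q.e. outside }\omega\},\qquad\omega\subset X\text{ Borel}$$

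(Stollmann [20]; a proof is included in Lemma 3.1). The functions $v$ such that $\langle\bar\lambda,\varphi\rangle=0$ for all $|\varphi|\le|v|$ form a closed ideal containing $\zeta$. Write this ideal as $V_{X\setminus N}$, where $N$ can be taken disjoint from

$$I_+=\{\ell<\bar z<u\},\qquad\text{and put}\qquad I_0=X\setminus(I_+\cup N).$$

The sets $I_+$, $N$, $I_0$ are the *inactive*, *strongly active* and *biactive* sets. A Borel set $\omega$ is *admissible* if $I_+\subset\omega\subset I_+\cup I_0$.

**Definition 2.1** The solution $\bar z$ is *strongly regular* if, for all $r$ in a neighborhood of $0\in V^*$, the problem

$$z\in K,\qquad\langle\bar\lambda+A(z-\bar z)-r,\,y-z\rangle\ge0\quad\forall y\in K \tag{2.1}$$

has exactly one solution $z(r)$ in a fixed neighborhood of $\bar z$, and $z(\cdot)$ is Lipschitz-continuous.

Let $\mathcal M$ be the set of *capacitary measures*, that is, Borel measures with values in $[0,\infty]$ that vanish on polar sets. An example is $\infty_E$, which equals $\infty$ on sets having nonpolar intersection with $E$ and $0$ on all others. For $\mu\in\mathcal M$, let $V_\mu$ be the Hilbert space $V\cap L^2(\mu)$, and define $A+\mu:V_\mu\to V_\mu^*$ by

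$$\langle(A+\mu)v,\varphi\rangle=\langle Av,\varphi\rangle+\int v\varphi\,d\mu .$$

This operator is Fredholm of index zero. We call it *nonsingular* if it is injective, or equivalently bijective. For $\mu=\infty_{X\setminus\omega}$ it is the principal restriction $A_\omega:V_\omega\to V_\omega^*$. Set

$$\mathcal M(\bar z)=\{\mu\in\mathcal M\mid\mu(I_+)=0,\ \mu\ge\infty_N\},\qquad\Delta(\bar z)=\{A+\mu\mid\mu\in\mathcal M(\bar z)\}.$$

The family $\Delta(\bar z)$ is called nonsingular if all its members are.

**Definition 2.2** The solution $\bar z$ is *$b$-regular* if $A_\omega$ is nonsingular for every admissible $\omega$.

At a $b$-regular solution we also consider a condition on the diagonals of the Green functions:

$$G_\omega(x):=(A_\omega^{-1}\delta_x)(x)\ge0\quad\text{for all admissible }\omega\text{ and all nonpolar }x\in I_0. \tag{2.2}$$

Finally, let $O(v)=\{\varphi\in V\mid-v^-\le\varphi\le v^+\}$. A pair $(v,\nu)\in V\times V^*$ is *concordant* if $\langle\nu,\varphi\rangle\ge0$ for all $\varphi\in O(v)$. In $\mathbb R^s$ this means that $v_i\nu_i\ge0$ for all $i$. The next definition is modeled on the sign-reversal characterization of $P$-matrices by Fiedler and Pták [9].

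**Definition 2.3** The solution $\bar z$ has the *$P$-property* if $v=0$ is the only element of $V_{X\setminus N}$ such that $Av$ vanishes on $V_{I_+}$ and $(v,-Av)$ is concordant.

## 3 Relations between regularity conditions

### 3.1 Known relations

For the MCP, a measure $\mu\in\mathcal M(\bar z)$ is a vector with $\mu_i=0$ on $I_+$, $\mu_i=\infty$ on $N$, and arbitrary $\mu_i\in[0,\infty]$ on $I_0$. The operator $A+\mu$ is nonsingular exactly when the matrix with rows $\alpha_i\Phi_i'(\bar z)+\beta_ie^i$ is, where $\beta_i/\alpha_i=\mu_i$. In each of the sets $\operatorname{conv}\Delta_{NR}(\bar z)$, $\Delta_{FB}(\bar z)$ and $\operatorname{conv}\Delta_{FB}(\bar z)$ of [11], these ratios for $i\in I_0$ fill $[0,\infty]$. So all three sets correspond to $\Delta(\bar z)$.

Their nonsingularity is necessary for strong regularity by [8] and sufficient by [11, Propositions 3.1 and 3.2]. The proofs rest on the $P$-matrix criterion of [7, 18], and sufficiency uses induction on the dimension. That $b$-regularity is not sufficient is seen already from $K=\mathbb R_+$, $\Phi(z)=-z$.

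In place of the induction we use Dirichlet problems with measures. Their compactness, and the density of ordinary Dirichlet problems among them, go back to Dal Maso and Mosco [5]; see [1] for strongly local Dirichlet forms. The parametrization by the convex set $W$ below is due to Dal Maso and Garroni [4]. Lemmas 3.1–3.3 adapt this theory to our setting. We also need a density statement in which only subsets of $I_0$ may be removed. We obtain it by the extreme point argument that Lindenstrauss [12] used for Lyapunov's convexity theorem.

### 3.2 Dirichlet problems with measures

The Z-property gives

$$(v,v^+)\ge\|v^+\|^2,\qquad(v,v^-)\le-\|v^-\|^2. \tag{3.1}$$

Let $R_\mu:V^*\to V$ be the solution operator of $L+\mu$, so that $\|R_\mu\|\le1$. Denote by $1$ the functional $\varphi\mapsto\int\varphi\,dm$, and put

$$W=\{w\in V\mid w\ge0,\ \rho_w:=1-Lw\ge0\}.$$

This set is convex and weakly compact, since $\|w\|^2\le\langle1,w\rangle$ on $W$.

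**Lemma 3.1**

(i) *If $f\ge0$ and $y=R_\mu f$, then $y\ge0$ and $Ly\le f$.*

(ii) *If $w\in W$, $v\ge0$ and $\langle\rho_w,v\rangle=0$, then $v\wedge kw\to v$ in $V$. In particular, $v=0$ q.e. on $\{w=0\}$.*

(iii) *Let $J$ be a closed ideal, and let $w=w_J\in J$ satisfy $(w,\varphi)=\langle1,\varphi\rangle$ for all $\varphi\in J$. Then $w\in W$ and $J=V_{\{w>0\}}=\{v\mid\langle\rho_w,|v|\rangle=0\}$.*

(iv) *For $y\ge0$ in $V$, the span of $O(y)$ is dense in $V_{\{y>0\}}$.*

*Proof* For $v,y\ge0$ and $d_k=(v-ky)^+$, (3.1) gives

$$\|d_k\|^2+k(y,d_k)\le(v,d_k). \tag{3.2}$$

(i) Testing with $y^-$ shows that $y\ge0$. For $v\ge0$, testing with $v\wedge ky=v-d_k$ gives $(y,v)\le\langle f,v\rangle+(y,d_k)$. By (3.2), the last term is at most $\|Lv\|^2/(4k)$.

(ii) Take $y=w$. As $0\le d_k\le v$, we have $\langle\rho_w,d_k\rangle=0$, that is, $(w,d_k)=\int d_k\,dm$. By (3.2), $d_k$ is bounded in $V$ and tends to $0$ in $L^1(m)$. Hence $d_k\rightharpoonup0$, and (3.2) now gives $d_k\to0$.

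(iii) The proof of (i) shows that $w\in W$. Let $J'=\{v\mid\langle\rho_w,|v|\rangle=0\}$. Since $\rho_w$ vanishes on $J$, we have $J\subset J'$ and $\rho_w(\{w>0\})=0$. The latter gives $V_{\{w>0\}}\subset J'$. By (ii), $J'\subset J\cap V_{\{w>0\}}$.

(iv) The span is an ideal, and so is its closure, by weak continuity of the lattice operations. By (iii), the closure is some $V_\omega\subset V_{\{y>0\}}$. It contains $y$, so $\{y>0\}\subset\omega$ q.e. □

**Lemma 3.2** *If $v_k\rightharpoonup v$, $f_k\to f$, and the pairs $(v_k,f_k-Lv_k)$ are concordant, then $(v,f-Lv)$ is concordant.*

*Proof* By symmetry it suffices to show that $(v,\varphi)\le\langle f,\varphi\rangle$ for $0\le\varphi\le v^+$. Put $d_k=(\varphi-v_k^+)^+$, $b_k=(v^--v_k^-)^+$ and $\varphi_k=\varphi-d_k\in O(v_k)$. Then $d_k,b_k\rightharpoonup0$ and $(v_k,\varphi_k)\le\langle f_k,\varphi_k\rangle$.

By (3.1), $(v_k^+,d_k)\le(\varphi,d_k)\to0$, so $\liminf(v_k^+,\varphi_k)\ge(v^+,\varphi)$. Next, $0\le v^--b_k\le v_k^-$, $v_k^-\wedge\varphi_k=0$ and $b_k\wedge d_k=0$. Two applications of the Z-property give

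$$(v_k^-,\varphi_k)\le(v^--b_k,\varphi-d_k)\le(v^-,\varphi)+o(1).$$

Thus $(v,\varphi)\le\liminf(v_k,\varphi_k)\le\langle f,\varphi\rangle$. □

We will use the following localization principle. Let $\rho\ge0$ in $V^*$, let $y\ge0$ in $V$, and let $h$ be bounded and Borel. Then

$$\int\varphi h\,d\rho\ge0\quad\forall\varphi\in O(y)\qquad\Longrightarrow\qquad h\ge0\quad\rho\text{-a.e. on }\{y>0\}. \tag{3.3}$$

Indeed, for a compact set $E$ choose $\psi_k\in V\cap C_c(X)$ converging pointwise to $1_E$. Taking $\varphi=y\wedge\psi_k^+$ gives $\int_E(y\wedge1)h\,d\rho\ge0$ in the limit.

For $w\in W$ define

$$\mu_w=1_{\{w>0\}}\,w^{-1}\rho_w+\infty_{\{w=0\}}.$$

Substitution shows that $R_{\mu_w}1=w$. We write $\mu_k\to\mu$ if $R_{\mu_k}f_k\rightharpoonup R_\mu f$ whenever $f_k\to f$ in $V^*$.

**Lemma 3.3** *If $R_{\mu_k}1\rightharpoonup w$, then $w\in W$ and $\mu_k\to\mu_w$. In particular, $R_\mu=R_{\mu_w}$ for $w=R_\mu1$.*

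*Proof* Lemma 3.1(i) gives $w\in W$. Bounded functions are dense in $V^*$, so it suffices to identify a weak limit point $v$ of $R_{\mu_k}f$ for a function $f$ with $|f|\le1$.

Applying Lemma 3.1(i) to $1\pm f$, we get $|v|\le w$ and $-\rho_w\le f-Lv\le\rho_w$. So $f-Lv=h\rho_w$ with $|h|\le1$. Every pair $(R_{\mu_k}g,\,g-LR_{\mu_k}g)$ is concordant. Taking $g=f-t$ with $t$ rational, we see from Lemma 3.2 that $(v-tw,(h-t)\rho_w)$ is concordant. By (3.3), $\rho_w$-a.e. we have $h\ge t$ on $\{v>tw\}$ and $h\le t$ on $\{v<tw\}$. Hence $h=v/w$ holds $\rho_w$-a.e. on $\{w>0\}$. Together with $|v|\le w$, this says that $v=R_{\mu_w}f$. □

Consider the convex, weakly compact set

$$W(\bar z)=\{w\in W\cap V_{X\setminus N}\mid\langle\rho_w,\zeta\rangle=0\}.$$

If $\mu\in\mathcal M(\bar z)$, testing with $\zeta$ shows that $R_\mu1\in W(\bar z)$. Conversely, $\langle\rho_w,\zeta\rangle=0$ implies $\mu_w(I_+)=0$ by Lemma 3.1(ii). Therefore $\mu_w\in\mathcal M(\bar z)$ for $w\in W(\bar z)$.

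**Lemma 3.4** *Let $w\in W$ and $\mu=\mu_w$. Let $E_0,\dots,E_k\subset\{w>0\}$ be disjoint Borel sets of positive $\rho_w$-measure. Then the functions $h_i=w-R_{\mu+\mu|_{E_i}}1$ are linearly independent, and*

$$0\le h_i\le w,\qquad-\rho_w\le Lh_i\le\rho_w.$$

*Proof* The function $w_i=w-h_i$ belongs to $W$, and

$$(h_i,\varphi)+\int h_i\varphi\,d\mu=\int_{E_i}w_i\varphi\,d\mu\qquad\forall\varphi\in V_\mu.$$

Testing with $h_i^-$ gives $h_i\ge0$. Thus $h_i=R_\mu\sigma_i$, where $\sigma_i=1_{E_i}(w_i/w)\rho_w$ and $0\le\sigma_i\le\rho_w$. By Lemma 3.1(i), $Lh_i\le\rho_w$. Also $Lh_i=\rho_{w_i}-\rho_w\ge-\rho_w$.

We have $\sigma_i\ne0$, since otherwise $w_i=w$ and $\sigma_i=1_{E_i}\rho_w\ne0$. If $\sum a_ih_i=0$, then $\sum a_i\sigma_i$ vanishes on $O(w)\subset V_\mu$, and so it is zero by (3.3). Since the $E_i$ are disjoint, all $a_i$ vanish. □

**Lemma 3.5** *Every $\mu\in\mathcal M(\bar z)$ is a limit of measures of the form*

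$$\infty_{X\setminus\omega}+\sum_i t_i\delta_{x_i}, \tag{3.4}$$

*where $\omega$ is admissible, the sum is finite, $0<t_i<\infty$, and the $x_i\in I_0$ are nonpolar.*

*Proof* Let $\{f_j\}$ be dense in $V^*$. By the Krein–Milman theorem, the set

$$\{w\in W(\bar z)\mid\langle f_j,w-R_\mu1\rangle=0,\ j=1,\dots,k\}$$

has an extreme point $w_k$. Suppose that $\{w_k>0\}$ contains $k+1$ disjoint Borel sets of positive $\rho_{w_k}$-measure. Lemma 3.4 then yields a nonzero $h=\sum a_ih_i$ with $\sum|a_i|\le1$ that is annihilated by $f_1,\dots,f_k$. Since $|h|\le w_k$ and $-\rho_{w_k}\le Lh\le\rho_{w_k}$, both $w_k\pm h$ lie in the displayed set. This contradicts extremality.

Hence the restriction of $\rho_{w_k}$ to $\{w_k>0\}$ consists of at most $k$ point masses, and $\mu_{w_k}$ has the form (3.4). Finally, $w_k\rightharpoonup R_\mu1$, so Lemma 3.3 applies. □

### 3.3 Remaining relations

We start with the main step.

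**Proposition 3.1** *If $\bar z$ is $b$-regular and (2.2) holds, then $\Delta(\bar z)$ is nonsingular.*

*Proof* Write $C=C_1+QP$, where $\|C_1\|\le1/2$ and $P:V\to\mathbb R^q$, $Q:\mathbb R^q\to V^*$ are bounded and linear. The operator $B=L+C_1$ is coercive. Let $B_\mu$ be the solution operator of $B+\mu$, and put

$$T(\mu)=I+PB_\mu Q,\qquad D(\mu)=\det T(\mu).$$

The map $\xi\mapsto B_\mu Q\xi$ is an isomorphism of $\ker T(\mu)$ onto $\ker(A+\mu)$. So $A+\mu$ is singular exactly when $D(\mu)=0$. The function $v=B_\mu f$ is determined by $v=R_\mu(f-C_1v)$, with $\|v\|\le2\|f\|$, and $C_1$ is compact. Hence $\mu_k\to\mu$ implies $D(\mu_k)\to D(\mu)$.

Let $x$ be nonpolar, and suppose that not all elements of $V_\mu$ vanish at $x$. Then $\beta=(B_\mu\delta_x)(x)>0$, and

$$B_{\mu+t\delta_x}f=B_\mu f-\frac{t}{1+t\beta}(B_\mu f)(x)\,B_\mu\delta_x .$$

The same formula with the coefficient $1/\beta$ gives $B_{\mu+\infty_{\{x\}}}$. Determinants are affine along rank-one directions, so

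$$D(\mu+t\delta_x)=\frac{D(\mu)+t\beta\,D(\mu+\infty_{\{x\}})}{1+t\beta},\qquad0\le t<\infty. \tag{3.5}$$

If all elements of $V_\mu$ vanish at $x$, then (3.5) holds with $\beta=0$.

*Step 1: $D$ has one sign on admissible sets.* By Lemma 3.1(iii), the spaces $J=V_\omega$ with $\omega$ admissible are exactly the closed ideals between $V_{I_+}$ and $V_{X\setminus N}$. Write $D(J)=D(\infty_{X\setminus\omega})$. These numbers are nonzero by $b$-regularity. Replacing $D$ by $-D$ if necessary, assume that $D(V_{I_+})>0$, and suppose that some $D(J)$ is negative.

Along a decreasing or increasing chain of such ideals, the solutions of the restricted equations for $B$ converge weakly to the solution on the intersection or on the closure of the union, respectively. Indeed, they are bounded, and every weak cluster point solves the limit equation. The limit ideal also has $D\neq0$, so it inherits a sign common to the chain. By Zorn's lemma, there is a minimal ideal $J_-$ with $D<0$, and there is a maximal ideal $J_+$ with $D>0$ among those contained in $J_-$. No closed ideal lies strictly between them.

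Put $w=w_{J_-}$ and $\rho=\rho_{w_{J_+}}$. The measure $w\rho$ is nonzero by Lemma 3.1(iii). Suppose that its support contains two points $x\ne x'$. Choose $0\le\psi\in V\cap C_c(X)$ with $\psi(x)>0$ and $\psi=0$ on an open neighborhood $E$ of $x'$. The closed ideal

$$\{v\in J_-\mid v=0\ \ \rho\text{-a.e. on }E\}$$

contains $J_+$ and $w\wedge\psi\notin J_+$, but not $w$. This is impossible.

So $w\rho$ is concentrated at one point $x$. This point is nonpolar and belongs to $I_0$. If $J_-=V_\omega$, then $J_+=V_{\omega\setminus\{x\}}$. By (3.5), there are $t>0$ and $v\ne0$ such that $A_\omega v+tv(x)\delta_x=0$ on $V_\omega$. Then $v(x)\ne0$ and $G_\omega(x)=-1/t$, contrary to (2.2).

*Step 2: $D\ge0$ on $\mathcal M(\bar z)$.* By Step 1 and repeated use of (3.5), $D$ is positive on the measures (3.4). Lemma 3.5 gives the claim.

*Step 3: $D$ does not vanish on $\mathcal M(\bar z)$.* Suppose that it does. By Lemma 3.3, the set $\{w\in W(\bar z)\mid D(\mu_w)=0\}$ is nonempty and weakly compact. Choose $w$ in it that minimizes $\langle1,w\rangle$. Put $\mu=\mu_w$ and $\sigma=\mu|_{\{w>0\}}$. Then $\sigma\ne0$ by $b$-regularity.

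We claim that

$$v\ne0\ \ \sigma\text{-a.e. for every nonzero }v\text{ in }\ker(A+\mu)\text{ or in }\ker(A^*+\mu). \tag{3.6}$$

Otherwise $E=\{v=0\}\cap\{w>0\}$ has positive $\rho_w$-measure. The measure $\mu'=\mu+\mu|_E$ belongs to $\mathcal M(\bar z)$, and $v$ stays in the corresponding kernel, so $D(\mu')=0$. But $\langle1,R_{\mu'}1\rangle<\langle1,w\rangle$ by Lemma 3.4. This contradicts the choice of $w$.

Let $\xi_1,\dots,\xi_d$ and $\eta_1,\dots,\eta_d$ be bases of $\ker T(\mu)$ and $\ker T(\mu)^{\mathrm T}$. Then $v_j=B_\mu Q\xi_j$ and $p_i=B_\mu^*P^*\eta_i$ form bases of the two kernels in (3.6). Regard $\mathbf v=(v_j)$ and $\mathbf p=(p_i)$ as $\mathbb R^d$-valued functions. For bounded Borel $h$, put

$$M(h)=\int h\,\mathbf p\mathbf v^{\mathrm T}d\sigma .$$

For small $t$, the measure $\mu_t=(1+th)\sigma+\infty_{\{w=0\}}$ belongs to $\mathcal M(\bar z)$. It perturbs $B+\mu$ by $t$ times a bounded form on $V_\mu$. So $T(\mu_t)$ is analytic in $t$, and its derivative $T'$ at $0$ satisfies $\eta_i^{\mathrm T}T'\xi_j=-M(h)_{ij}$. Expanding the determinant in bases that extend $\{\xi_j\}$ and $\{\eta_i\}$, we obtain

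$$D(\mu_t)=c\,t^d\det M(h)+o(t^d), \tag{3.7}$$

where $c\ne0$ does not depend on $h$.

The matrices $M(h)$ form a linear space. It contains $\mathbf p(x)\mathbf v(x)^{\mathrm T}$ for $\sigma$-a.e. $x$, because every linear functional vanishing on it vanishes on these matrices $\sigma$-a.e. By (3.6), $\mathbf v(x)$ and $\mathbf p(x)$ avoid any given proper subspace of $\mathbb R^d$ for $\sigma$-a.e. $x$. We can therefore choose $x_1,\dots,x_d$ successively so that $\{\mathbf v(x_i)\}$ and $\{\mathbf p(x_i)\}$ are both bases and all matrices

$$\sum_{i=1}^d\varepsilon_i\,\mathbf p(x_i)\mathbf v(x_i)^{\mathrm T},\qquad\varepsilon_i=\pm1,$$

have the form $M(h)$. Their determinants take both signs. So (3.7) contradicts Step 2. □

For $d\ge0$ and $v$ in $V$, introduce the truncations

$$[\varphi]_d=(\varphi\wedge d)\vee(-d),\qquad\pi_v\varphi=(\varphi\wedge v^+)\vee(-v^-).$$

**Proposition 3.2** *If $\Delta(\bar z)$ is nonsingular, then $\bar z$ has the $P$-property.*

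*Proof* Let $v\in V_{X\setminus N}$ be such that $\nu=-Av$ vanishes on $V_{I_+}$ and $(v,\nu)$ is concordant. Put $f=Lv+\nu$. For $\delta,t>0$, the strongly monotone equation

$$Ly+t\,1_{\{\zeta<\delta\}}(y-\pi_vy)=f \tag{3.8}$$

has a unique solution. Testing with $y-v$ gives

$$\|y-v\|^2+t\int_{\{\zeta<\delta\}}(y-\pi_vy)^2dm\le\langle\nu,y-v\rangle.$$

Fix $\delta$, and let $\hat y$ be a weak limit point of these solutions as $t\to\infty$. The quasi-continuous function $(\hat y-\pi_v\hat y)(\delta-\zeta)^+$ vanishes a.e., hence q.e. Thus $\hat y-\pi_v\hat y\in V_{I_+}$, and

$$\langle\nu,\hat y-v\rangle=-\langle\nu,v-\pi_v\hat y\rangle\le0.$$

It follows that $y\to v$ as $t\to\infty$.

Choose solutions $v_k\to v$ of (3.8) with $\delta=1/k$. Pointwise, $v_k-\pi_vv_k=\theta_kv_k$ with $0\le\theta_k\le1$. Hence $v_k=R_{\mu_k}f$ for a measure $\mu_k$ with bounded density carried by $\{\zeta<1/k\}$. Along a subsequence, $R_{\mu_k}1\rightharpoonup w$, and Lemma 3.3 gives $v=R_{\mu_w}f$.

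Testing the equations for $R_{\mu_k}1$ with $(\zeta-\delta)^+$ shows that $\langle\rho_w,(\zeta-\delta)^+\rangle=0$ for all $\delta>0$. So $\langle\rho_w,\zeta\rangle=0$, and therefore $\mu_w(I_+)=0$. Then $\mu=\mu_w+\infty_N$ belongs to $\mathcal M(\bar z)$, $v\in V_\mu$, and $(A+\mu)v=0$. Hence $v=0$. □

It remains to connect these linear conditions with (2.1). Let

$$\Gamma=\{(z,\lambda)\in K\times V^*\mid\langle\lambda,y-z\rangle\ge0\ \ \forall y\in K\}.$$

We need two properties of truncation:

$$z,\ z',\ z+\varphi\in K,\quad|z'-z|\le d\quad\Longrightarrow\quad z'+\varphi-[\varphi]_d\in K, \tag{3.9}$$

$$\|[\varphi]_d\|\to0\quad\text{as }\|d\|\to0. \tag{3.10}$$

The first is checked pointwise. For the second we may assume that $\varphi\ge0$. Then $e=\varphi\wedge d\rightharpoonup0$, and $(d-e,\varphi-e)\le0$ gives $\|e\|^2\le(d,e)+(e,\varphi)-(d,\varphi)\to0$.

**Lemma 3.6** *Let $(z_k,\lambda_k)$ and $(z_k',\lambda_k')$ in $\Gamma$ both converge to $(z,\lambda)$. Suppose that $t_k>0$ and*

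$$v_k=(z_k-z_k')/t_k\rightharpoonup v,\qquad\nu_k=(\lambda_k'-\lambda_k)/t_k\rightharpoonup\nu.$$

*Then the pairs $(v_k,\nu_k)$ are concordant, $\langle\lambda,\varphi\rangle=0$ for all $|\varphi|\le|v|$, and $\nu$ vanishes on $V_{\{\ell<z<u\}}$.*

*Proof* For $\varphi\in O(v_k)$, both $z_k-t_k\varphi$ and $z_k'+t_k\varphi$ lie in $K$. Hence $\langle\lambda_k,\varphi\rangle\le0\le\langle\lambda_k',\varphi\rangle$, which proves concordance. For $\varphi\in O(v)$, apply these inequalities to $\pi_{v_k}\varphi\rightharpoonup\varphi$ to get $\langle\lambda,\varphi\rangle=0$. Any $\varphi$ with $|\varphi|\le|v|$ equals $\pi_v\varphi-\pi_v(-\varphi)$, so the second assertion follows.

Now let $\varphi\in O(\zeta_z)$, $d_k=|z_k-z|+|z_k'-z|$ and $\varphi_k=\varphi-[\varphi]_{d_k}$. By (3.9), $z_k\pm\varphi_k$ and $z_k'\pm\varphi_k$ lie in $K$, so $\langle\nu_k,\varphi_k\rangle=0$. By (3.10), $\langle\nu,\varphi\rangle=0$. Lemma 3.1(iv) completes the proof. □

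**Proposition 3.3** *If $\bar z$ has the $P$-property, then it is strongly regular.*

*Proof* We first show that, for some $\kappa$,

$$\|z-z'\|\le\kappa\|r-r'\| \tag{3.11}$$

whenever $z,z'$ near $\bar z$ solve (2.1) with small $r,r'$. If this fails, there are sequences as in Lemma 3.6 converging to $(\bar z,\bar\lambda)$, with $\|v_k\|=1$ and $Av_k+\nu_k\to0$. Then $\nu=-Av$, and $f_k=Lv_k+\nu_k\to-Cv$ strongly. By Lemmas 3.2 and 3.6, $v$ satisfies the conditions of Definition 2.3, so $v=0$. But $1\le(v_k,v_k)\le\langle f_k,v_k\rangle\to0$, a contradiction.

For existence, let $S(y)$, $y\in V^*$, be the unique $z$ with $(z,Lz-y)\in\Gamma$. By coercivity, $S$ is well defined and nonexpansive. The point $S(y)$ solves (2.1) with $r$ equal to

$$F_0(y)=y+CS(y)+\bar\lambda-A\bar z.$$

For $\bar y=L\bar z-\bar\lambda$ we have $S(\bar y)=\bar z$ and $F_0(\bar y)=0$. By (3.11), $F_0$ is injective near $\bar y$. Schauder's invariance of domain theorem states that an injective map of the form identity plus a continuous compact map, defined on an open subset of a Banach space, is open [21, Chap. 16]. Hence (2.1) has a solution near $\bar z$ for every small $r$. Uniqueness and Lipschitz continuity follow from (3.11). □

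The next lemma is in the spirit of Mignot's differentiability theorem [14] and of the constructions in [17]. Put $\chi=1$ on $\{\bar z=\ell\}$, $\chi=-1$ on $\{\bar z=u\}$ and $\chi=0$ on $I_+$.

**Lemma 3.7** *Let $\omega'\subset\omega$ be admissible. There are pairs $(z,\lambda)\in\Gamma$ arbitrarily close to $(\bar z,\bar\lambda)$ with the following property. If $(z_k,\lambda_k)\in\Gamma$, $t_k\downarrow0$ and*

$$(z_k-z)/t_k\rightharpoonup v,\qquad(\lambda-\lambda_k)/t_k\rightharpoonup\nu,$$

*then $v\in V_\omega$ and $\nu$ vanishes on $V_{\omega'}$. If moreover $\omega'=\omega\setminus\{x\}$ and $V_{\omega'}\ne V_\omega$, then $\chi(x)v(x)\ge0$, and $\nu=-\tau\chi(x)\delta_x$ on $V_\omega$ for some $\tau\ge0$.*

*Proof* Let $w=w_{V_\omega}$ and $w'=w_{V_{\omega'}}$. For $\varepsilon\in(0,1)$ put

$$z=\bar z+\varepsilon[y^\circ-\bar z]_{w'},\qquad\lambda=\bar\lambda+\varepsilon\chi\rho_w.$$

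Then $z\in K$, and $\ell<z<u$ q.e. on $\{w'>0\}$. The measure $\rho_w$ is carried by $\{w=0\}$, where $z=\bar z\in\{\ell,u\}$ q.e. Both $\bar\lambda$ and $\lambda$ vanish on $V_\omega$. Hence, for $y\in K$,

$$\langle\lambda,y-z\rangle=\langle\bar\lambda,y-\bar z\rangle+\varepsilon\langle\rho_w,|y-z|\rangle\ge\varepsilon\langle\rho_w,|y-z|\rangle.$$

Thus $(z,\lambda)\in\Gamma$, and

$$\varepsilon\langle\rho_w,|z_k-z|\rangle\le\langle\lambda-\lambda_k,z_k-z\rangle=o(t_k).$$

So $\langle\rho_w,|v|\rangle=0$, that is, $v\in V_\omega$. By Lemma 3.6, $\nu$ vanishes on $V_{\{w'>0\}}=V_{\omega'}$.

In the last case of the lemma, $x\in I_0$ is nonpolar, $w(x)>0$ and $z(x)=\bar z(x)$. So $\chi(x)v(x)\ge0$, and $\nu$ is a multiple of $\delta_x$ on $V_\omega$. The function $\varphi=[y^\circ-z]_w$ satisfies $z+\varphi\in K$ and $\chi(x)\varphi(x)>0$. For $\varphi_k=\varphi-[\varphi]_{|z_k-z|}\in V_\omega$, (3.9) gives $\langle\lambda-\lambda_k,\varphi_k\rangle\le0$. By (3.10), $\langle\nu,\varphi\rangle\le0$, which gives the sign of the multiple. □

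**Proposition 3.4** *If $\bar z$ is strongly regular, then it is $b$-regular, (2.2) holds, and the inverses $A_\omega^{-1}$ are bounded uniformly over admissible $\omega$.*

*Proof* Let $\kappa$ be a Lipschitz constant of $z(\cdot)$. A pair $(z,\lambda)$ from Lemma 3.7 that is close enough to $(\bar z,\bar\lambda)$ satisfies $z=z(r)$ with $r=\bar\lambda+A(z-\bar z)-\lambda$. For $g\in V^*$ and $t_k\downarrow0$, take

$$z_k=z(r+t_kg),\qquad\lambda_k=\lambda+A(z_k-z)-t_kg.$$

Along a subsequence, the lemma applies with $\|v\|\le\kappa\|g\|$ and $\nu=g-Av$.

With $\omega'=\omega$ we get $A_\omega v=g$ on $V_\omega$. So $A_\omega$ is onto, hence nonsingular, and $\|A_\omega^{-1}\|\le\kappa$.

Let $x\in I_0$ be nonpolar. If $V_{\omega\setminus\{x\}}=V_\omega$, then $G_\omega(x)=0$. Otherwise take $\omega'=\omega\setminus\{x\}$ and $g=\chi(x)\delta_x$. Then $A_\omega v=(1+\tau)\chi(x)\delta_x$, and so $(1+\tau)G_\omega(x)=\chi(x)v(x)\ge0$. □

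Propositions 3.1–3.4 form a cycle of implications, which proves the main result.

**Theorem 3.1** *Under (H1) and (H2), the following properties of a solution $\bar z$ of (1.1) are equivalent:*

(a) *$\bar z$ is strongly regular.*

(b) *$\Delta(\bar z)$ is nonsingular.*

(c) *$\bar z$ is $b$-regular and (2.2) holds.*

(d) *$\bar z$ has the $P$-property.*

For finite $X$, the equivalence of (a) and (b) is the theorem of [11] recalled in Sect. 3.1.

## 4 Problems with polar biactive points

Condition (2.2) is void if every point of $I_0$ is polar. To state the consequence also in terms of an exact $B$-differential, consider Robinson's normal map [19]

$$F(y)=\Phi(S(y))+y-LS(y),\qquad y\in V^*,$$

with $S$ and $\bar y$ as in the proof of Proposition 3.3. Let $\partial_BF(\bar y)$ consist of the limits, in the strong operator topology, of Gâteaux derivatives $F'(y_k)$ with $y_k\to\bar y$. We call $F$ *$BD$-regular* at $\bar y$ if all these limits are invertible.

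**Proposition 4.1** *Strong regularity of $\bar z$ implies $BD$-regularity of $F$ at $\bar y$, which in turn implies $b$-regularity of $\bar z$.*

*Proof* Under strong regularity, (3.11) gives

$$\|y-y'\|\le(1+\kappa\|C\|)\,\|F_0(y)-F_0(y')\|$$

near $\bar y$. The Lipschitz constant of $F-F_0$ tends to zero on shrinking neighborhoods of $\bar y$. Hence each $H\in\partial_BF(\bar y)$ is injective. For the same reason, $H-I$ maps the unit ball into the compact set $\{Cv\mid\|v\|\le1\}$. So $H$ is invertible.

Now let $\omega$ be admissible and $R=R_{\infty_{X\setminus\omega}}$. Take $(z,\lambda)$ from Lemma 3.7 with $\omega'=\omega$, and put $y=Lz-\lambda$. By that lemma, $v_t=(S(y+tg)-z)/t\rightharpoonup Rg$ as $t\downarrow0$. The convergence is strong, because

$$(v_t,v_t)\le\langle g,v_t\rangle\to(Rg,Rg).$$

Thus $F'(y)=I+(\Phi'(z)-L)R$. Letting $(z,\lambda)\to(\bar z,\bar\lambda)$, we get $I+CR\in\partial_BF(\bar y)$. If $A_\omega v=0$, then $v=-RCv$ and $(I+CR)Cv=0$. Under $BD$-regularity this forces $Cv=0$, and so $v=0$. □

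Together with Theorem 3.1, this gives the following.

**Theorem 4.1** *Assume (H1) and (H2), and let every point of $I_0$ be polar. Then strong regularity of $\bar z$, nonsingularity of $\Delta(\bar z)$, $BD$-regularity of $F$ at $\bar y$, and $b$-regularity of $\bar z$ are all equivalent. This applies, in particular, to every solution when $V=H_0^1(\Omega)$, $\Omega\subset\mathbb R^n$ is bounded and open, $n\ge2$, and $A$ has the form (1.2).*

The restriction on the dimension cannot be removed.

*Example 4.1* Let $V=H_0^1(0,1)$, $K=\{z\mid z(1/2)\ge0\}$ and $\Phi(z)=-z''-k^2z$, where $\pi<k<2\pi$. At $\bar z=0$ we have $N=\emptyset$ and $I_0=\{1/2\}$. The admissible sets are $(0,1)$ and $(0,1)\setminus\{1/2\}$. Since $k^2$ is a Dirichlet eigenvalue of neither, $\bar z$ is $b$-regular. However,

$$G_{(0,1)}(1/2)=\frac{\tan(k/2)}{2k}<0,$$

so $\bar z$ is not strongly regular.

Nor can semistability [2] be added to the list in Theorem 4.1. For linear $\Phi$, semistability is the estimate $\|z-\bar z\|\le\kappa\|r\|$ for all solutions $z$ of (2.1) near $\bar z$.

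*Example 4.2* Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with first Dirichlet eigenvalue $c_1$ and eigenfunction $e>0$. Take $K=\{z\in H_0^1(\Omega)\mid z\ge0\}$, $\Phi(z)=-\Delta z-cz$ with $c>c_1$, and $\bar z=0$. Then $I_0=\Omega$, and $A+(c-c_1)m$ annihilates $e$. So $\bar z$ is not strongly regular.

If semistability failed, homogeneity would give solutions $z_k$ of (2.1) with $\|z_k\|=1$ and $r_k\to0$. Testing with $y=z_k+e$ gives $(c-c_1)\int z_ke\,dm\le-\langle r_k,e\rangle$, so $z_k\to0$ in $L^2$ by (H1). Testing with $y=0$ then gives $\|z_k\|\to0$, a contradiction.

The relations proved under (H1) and (H2) are collected below. The two one-sided arrows can be reversed when every point of $I_0$ is polar.

$$
\begin{array}{c}
\text{strong regularity}\iff\Delta(\bar z)\text{ nonsingular}\iff P\text{-property}\iff b\text{-regularity and (2.2)}\\
\Downarrow\\
BD\text{-regularity of }F\\
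\Downarrow\\
b\text{-regularity}
\end{array}
$$
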